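\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Prb}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\setlist{nosep}

\title{Commitment from Finite Two-Party Devices with Quantum Communication: Capacity and a Completeness Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider two mistrustful parties who have noiseless two-way quantum communication and independent copies of a trusted device. The device is any finite-dimensional quantum process with finitely many synchronous rounds. It may take inputs from both parties and return outputs to both, and neither party can access its memory or environment. We prove that its commitment capacity equals a single-letter quantity $\Delta$, a conditional mutual information evaluated after both parties have applied their strongest undetectable attacks. This gives a dichotomy. If $\Delta=0$, then a Mayers--Lo--Chau attack breaks every bit commitment protocol, for any number of copies. If $\Delta>0$, then the device yields composable commitment, and hence oblivious transfer, with statistical security and unbounded simulators. The result covers bidirectional quantum channels, devices with quantum memory, and randomized reactive classical functionalities. With interaction and unrestricted entanglement, it gives capacity $2H(q)$ for an invertible Pauli channel with error distribution $q$, twice the noninteractive value. In the same setting, it gives $2\epsilon\log_2d+h_2(\epsilon)$ for the qudit erasure channel, which corrects a recently stated formula.
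\end{abstract}

\section{Introduction}
\label{sec:intro}

A commitment protocol lets Alice fix a value that stays hidden from Bob until she opens it, and that she cannot change in the meantime. Mayers \cite{mayers} and Lo and Chau \cite{lochau} showed that quantum communication alone cannot provide it with information-theoretic security. On the other hand, once commitment is available, quantum communication gives oblivious transfer and general secure two-party computation \cite{bbcs,unruh}. It is therefore a basic problem to determine which additional resources permit commitment, and how many bits can be committed with each.

Earlier answers concern particular classes of resources. For classical protocols, the complete functionalities have been characterized among finite nonreactive functions \cite{kilian,kmps}. For quantum protocols, they have been characterized among finite deterministic classical functionalities \cite{fkszz,dfls}. Optimal commitment rates have been found for classical channels \cite{wni}, for classical--quantum channels under restrictions on the protocol \cite{hw}, and, recently, for noninteractive protocols over flagged Heisenberg--Weyl channels \cite{chou}.

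We answer both questions for every finite two-party quantum device, assuming that calls to the device are synchronous, that its memory and environment are inaccessible, and that quantum communication is free. The answer rests on the notion of an \emph{invisible wrapper}. This is a local process that a party places around its port of the device and that leaves the input--output behavior unchanged. Keeping a copy of a classical input is one example. Replacing local noise by noise whose purification one holds is another. Each invisible wrapper moves part of the inaccessible system $W$ of the device into a memory $Z_A$ or $Z_B$ of the cheating party. We show that the commitment capacity is
\[
\Delta=\min_{\text{invisible wrappers}}\ \max_{\text{inputs and stopping rule}}
\big[H(W|Z_A\tau)+H(W|Z_B\tau)\big],
\]
where $\tau$ is the round at which a single copy of the device is paused. A device with $\Delta>0$ is complete for two-party computation. A device with $\Delta=0$ does not allow commitment to even one bit. In this model, the Mayers--Lo--Chau attack, preceded by invisible wrappers, is thus the only obstruction to commitment.

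The main difficulty is achievability. A party that has both inputs and outputs can attack before and after each call, across rounds, and across copies. Moreover, a deviation that is undetectable within one particular protocol need not be an invisible wrapper. We resolve this with an \emph{echo}: every system that enters or leaves the device first makes a round trip to the other party. An honest strategy then splits into a part that only relays the ports of the device and a part that never touches them. We prove that any strategy indistinguishable from such a strategy acts on the device memories through tensor products of Kraus operators of invisible wrappers. The honest parties neutralize these operators by applying a maximal invisible wrapper themselves. Random audits make this exact statement robust.

\emph{Relation to earlier work.}
Our starting point is \cite{chou}, which defines binding through a measurement on Bob's registers and the channel environment, and bounds the rate by the information that the environment adds to Bob's view. Our converse follows that scheme, but applies it to the wrapped device and needs only an operational binding condition. This condition and the associated attack are close to those of \cite{wthr}, which bounds the string length obtainable from ideal commitments. Invisible wrappers generalize the redundancy notions of \cite{wni,kmps}, and their analysis uses the fixed-point theory behind \cite{lindblad,ki}. The code used by honest parties is the conditional quantum one-time pad of \cite{sww}. The final hashing step is standard, see, e.g., \cite{kww,dfls}. Unlike \cite{kmps,fkszz,dfls}, we allow devices that are at once randomized, reactive, and quantum, and we obtain the exact rate. We make no claim of computational efficiency.

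Sections \ref{sec:notation} and \ref{sec:problem} fix the notation and the model, and Section \ref{sec:main} states the results. The capacity theorem is proved in Sections \ref{sec:ach} and \ref{sec:conv}, and the dichotomy in Section \ref{sec:dich}. Section \ref{sec:concl} discusses what remains open.

\section{Notation}
\label{sec:notation}

All systems are finite dimensional, logarithms are in base two, and $h_2$ is the binary entropy. The fidelity of two states is $\|\sqrt\rho\sqrt\sigma\|_1$. Smooth entropies are defined with the purified distance \cite{tomamichel}.

A \emph{strategy} is a finite sequence of channels connected by a private memory. Its \emph{Choi state} is obtained by feeding half of a maximally entangled state into every input and discarding the memory. The Choi states of the strategies with a given message format form a compact convex set, and outcome probabilities are linear in the Choi state. Every strategy has a finite-dimensional realization by isometries \cite{gw,cdp}, which we call \emph{purified}. Keeping the memory of a purified strategy gives its \emph{Choi vector}, at any chosen moment. Formats that depend on earlier classical messages are padded to a fixed format when needed.

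We use the following form of the link product \cite{cdp}.
\begin{itemize}
\item[(L)] The joint vector produced by a purified strategy and a purified partner is the image of the strategy's Choi vector under a linear map. This map depends only on the partner and does not act on the strategy's memory. Hence, if two Choi vectors are related by an operator on the memory, then the same relation holds against every partner.
\end{itemize}
Both parties keep a copy of each classical message, and (L) applies separately to each value of the classical transcript.

\section{Problem Statement}
\label{sec:problem}

\subsection{Device model}

A \emph{device} $\D$ with $r$ rounds is a sequence of isometries
\[
V_t:W_{t-1}A_tB_t\to W_tA'_tB'_t,\qquad t=1,\ldots,r,\qquad W_0=\mathbb C .
\]
In round $t$, Alice supplies $A_t$ and Bob supplies $B_t$. They then receive $A'_t$ and $B'_t$, respectively. The system $W_t$ contains both the memory and the environment of the device, and no party can access it. Any of these systems may be trivial. In particular, a channel from Alice to Bob is a device with $r=1$ and trivial $B_1$ and $A_1'$.

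Let $\ket{D_t}\in\mathbf A_t\otimes\mathbf B_t\otimes W_t$ be the Choi vector after $t$ rounds, where $\mathbf A_t$ collects the reference systems and outputs of Alice's port and $\mathbf B_t$ those of Bob's port. We restrict $W_t$ to the support of its marginal, so that this marginal has full rank.

\subsection{Commitment protocols}

\begin{definition}
An $(n,k)$ protocol over $\D$ uses $n$ independent copies of $\D$, noiseless classical and quantum communication in both directions, and, optionally, a preshared pure state. It has a bounded number of steps. Each step is a message or a call to the next round of one copy. The classical transcript determines which step comes next, and when the commit phase ends. Alice starts with $S\in\{0,1\}^k$. At the end of the reveal phase, Bob either rejects or accepts a string $\widehat S$.
\end{definition}

A copy may be paused during the commit phase and resumed during the reveal phase. Calls are synchronous: a round is executed only when both parties take part in it. A dishonest party may otherwise apply any quantum operations and may abort.

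\begin{definition}
\label{def:security}
Let $\alpha,\beta,\gamma\in[0,1]$. An $(n,k,\alpha,\beta,\gamma)$ protocol is an $(n,k)$ protocol with the following properties.

\emph{1. Correctness.} If both parties are honest and $S=s$, then Bob accepts $s$ with probability at least $1-\alpha$.

\emph{2. Hiding.} For every strategy of Bob, there is a state $\theta$ such that his state $\theta_s$ after an honest commitment to $s$ satisfies $\|\theta_s-\theta\|_1\le\beta$ for all $s$.

\emph{3. Binding.} Fix a nonzero $u\in\{0,1\}^k$, a commit strategy of Alice, and two reveal strategies indexed by $j\in\{0,1\}$. Let $p_j$ be the probability that, under reveal strategy $j$, an honest Bob accepts a string with $u\cdot\widehat S=j$ modulo two. Then $p_0+p_1\le1+\gamma$.
\end{definition}

\begin{definition}
A protocol is \emph{$\gamma$-extractable} if there is a measurement at the end of the commit phase, with outcome $\widetilde S$, such that
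\[
\Prb[\text{Bob accepts and }\widehat S\ne\widetilde S]\le\gamma
\]
for every strategy of Alice. The measurement is selected by Bob's classical record. It acts only on registers of Bob and of the devices that, given this record, the reveal phase does not use.
\end{definition}

\begin{remark}
\label{rem:ext}
Extractability implies binding with error $2\gamma$, since $p_j\le\Prb[u\cdot\widetilde S=j]+\gamma$. The same holds for the binding condition of \cite{chou}, in which the measurement may depend on the commit strategy.
\end{remark}

\begin{definition}
The commitment capacity $C(\D)$ is the supremum of $\liminf_n k_n/n$ over sequences of $(n,k_n,\alpha_n,\beta_n,\gamma_n)$ protocols whose three errors vanish. It is zero if no such sequence exists.
\end{definition}

\section{Main Results}
\label{sec:main}

We first define the objects that appear in the capacity formula.

A \emph{wrapper} for Alice is a purified strategy placed between a user and Alice's port. In round $t$, it takes $A_t$ from the user, supplies an input to the device, receives the device's output, and returns $A'_t$ to the user. Let $Z_t$ be its memory after round $t$. The wrapper is \emph{invisible} if the wrapped device has the same Choi state as $\D$. In that case, by uniqueness of purifications, the Choi vector of the wrapped device after $t$ rounds is $U_t\ket{D_t}$ for a unique isometry $U_t:W_t\to W_tZ_t$. We call $\Lambda_t=\Tr_{Z_t}[U_t(\cdot)U_t^\dagger]$ the channel of the wrapper, and the operators $\bra zU_t$ its Kraus operators. Wrappers for Bob are defined in the same way.

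By (L), each Kraus operator $\kappa_A$ of an invisible wrapper for Alice satisfies
\begin{equation}
\kappa_A\ket{D_t}=g_A\ket{D_t}\quad\text{for some operator $g_A$ on $\mathbf A_t$},
\label{eq:pull}
\end{equation}
and similarly for Bob. Thus $\kappa_A\kappa_B\ket{D_t}=g_Bg_A\ket{D_t}=g_Ag_B\ket{D_t}=\kappa_B\kappa_A\ket{D_t}$. Since the marginal on $W_t$ has full rank,
\begin{equation}
\kappa_A\kappa_B=\kappa_B\kappa_A .
\label{eq:commute}
\end{equation}
Wrapping both ports therefore applies the two isometries $U_{A,t}$ and $U_{B,t}$ to $W_t$, in either order.

A \emph{probe} is a purified strategy that operates both ports of one copy. Before each round, it decides by a measurement whether to stop. Let $\tau\in\{0,\ldots,r\}$ be the number of executed rounds, $O$ the memory of the probe, and $\rho_t$ the subnormalized state of $W_t$ on the event $\tau=t$. A probe holds a purification of $W_t$, so it can produce any decomposition and any extension of the state of $W_t$. Hence, the set $\mathcal R$ of attainable tuples $\rho=(\rho_0,\ldots,\rho_r)$ is the compact convex set defined by
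\begin{equation}
\rho_t+\Tr_{A_{t+1}B_{t+1}}\sigma_{t+1}=\Tr_{A'_tB'_t}V_t\sigma_tV_t^\dagger,\qquad \rho_t,\sigma_t\succeq0 .
\label{eq:probe}
\end{equation}
Here $\sigma_t$ acts on $W_{t-1}A_tB_t$, $\sigma_{r+1}=0$, and the right-hand side is $1$ for $t=0$.

Run a probe on the device wrapped by invisible wrappers $\Theta_A$ and $\Theta_B$. Given $\tau$, the state on $OWZ_AZ_B$ is pure. Define
\begin{align}
\Xi(\rho;\Theta_A,\Theta_B)&\triangleq H(W|Z_A\tau)+H(W|Z_B\tau)=I(O;W|Z_B\tau),\label{eq:xi}\\
\Delta(\D)&\triangleq\inf_{\Theta_A,\Theta_B}\ \max_{\rho\in\mathcal R}\ \Xi(\rho;\Theta_A,\Theta_B).\label{eq:delta}
\end{align}
The function $\Xi$ is nonnegative and concave in $\rho$, and $\Delta$ is unchanged when Alice and Bob are exchanged.

\begin{theorem}
\label{thm:capacity}
For every device $\D$,
\[
C(\D)=\Delta(\D),
\]
and the infimum in \eqref{eq:delta} is attained. More precisely:
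\begin{enumerate}[(i)]
\item Every rate $0<R<\Delta(\D)$ is achieved by extractable protocols whose errors decrease exponentially in $n$ and whose quantum communication is linear in $n$.
\item With $\phi\triangleq\sqrt\alpha+\sqrt{\alpha+\gamma}$, every $(n,k,\alpha,\beta,\gamma)$ protocol satisfies
\begin{equation}
(1-\beta-2\phi)\,k\le n\Delta(\D)+3 .
\label{eq:finite}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
See Sections \ref{sec:ach} and \ref{sec:conv}.
\end{proof}

Call $\D$ \emph{complete} if, for every $\varepsilon>0$, finitely many copies of $\D$ realize ideal bit commitment, in either direction, with error $\varepsilon$ in the sense of statistical universal composability. Simulators may be computationally unbounded, and a dishonest party may abort. By \cite{unruh}, a complete device then realizes oblivious transfer and secure evaluation of every finite classical function in the same sense.

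\begin{theorem}
\label{thm:dichotomy}
Let $\D$ be a device.
\begin{enumerate}[(i)]
\item If $\Delta(\D)>0$, then $\D$ is complete.
\item If $\Delta(\D)=0$, then every $(n,k,\alpha,\beta,\gamma)$ protocol with $k\ge1$ satisfies
$\beta+\sqrt\alpha+\sqrt{\alpha+\gamma}\ge1$, whatever the value of $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section \ref{sec:dich}.
\end{proof}

We next remove the optimization over wrappers. For $P\in\{A,B\}$, let $\K_{P,t}$ be the linear span of the Kraus operators at time $t$ of all invisible wrappers for $P$. A random mixture of invisible wrappers is invisible, and its Kraus operators span those of its components. By finite dimensionality, we can thus fix one invisible wrapper whose Kraus operators span $\K_{P,t}$ for every $t$. Let $\Lambda_{P,t}$ be its channels, and set
\begin{equation}
\Pi_{P,t}\triangleq\lim_{J\to\infty}\frac1J\sum_{j=1}^J\Lambda_{P,t}^{\,j}.
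\label{eq:pi}
\end{equation}

\begin{theorem}
\label{thm:structure}
For each $t$, the support of $\Pi_{A,t}\Pi_{B,t}(I)$ is invariant under $\K_{A,t}$ and $\K_{B,t}$. It has a decomposition
\begin{equation}
\bigoplus_{f,g}W^A_f\otimes W^B_g\otimes C_{fg},
\label{eq:blocks}
\end{equation}
where some $C_{fg}$ may be zero, in which $\K_{A,t}$ and $\K_{B,t}$ generate the $*$-algebras $\bigoplus_f\mathcal L(W_f^A)$ and $\bigoplus_g\mathcal L(W_g^B)$. With $F$ and $G$ denoting the block labels,
\begin{equation}
\Delta(\D)=\max_{\rho\in\mathcal R}\big[H(F|G\tau)+H(G|F\tau)+2H(C|FG\tau)\big],
\label{eq:explicit}
\end{equation}
evaluated on $\bigoplus_t\Pi_{A,t}\Pi_{B,t}(\rho_t)$. In particular, $\Delta(\D)=0$ if and only if, for every $t$, all $C_{fg}$ have dimension at most one and $f$ and $g$ determine each other among the nonzero blocks.
\end{theorem}

\begin{proof}
See Appendix \ref{app:structure}.
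\end{proof}

In words, $W^A_f$ and $W^B_g$ are the parts of the device that Alice and Bob can take unnoticed, and $F$ and $G$ are the labels that they can copy. A device fails to be complete exactly when, at every time, all that remains is a label known to both.

We first specialize these results to two-party quantum operations.

\begin{corollary}
\label{cor:bidirectional}
Let $\mathcal N:AB\to A'B'$ be a channel whose four systems have dimension $d$, and suppose that its Choi state has full operator Schmidt rank $d^4$ between Alice and Bob. This holds for almost every such channel. Then
\[
C(\mathcal N)=2\max_\sigma H(\mathcal N^c(\sigma)),
\]
where $\mathcal N^c$ is the complementary channel, and $\mathcal N$ is complete unless it is unitary.
\end{corollary}

\begin{proof}
A wrapper for Alice acts on Choi states by a linear map on $\mathcal L(\mathbf A_1)$. Under the rank condition, invisibility forces this map to be the identity, so $\Lambda_1$ is the identity. The same holds for Bob, and \eqref{eq:xi} becomes $2H(W)$. This vanishes for all inputs only if $\dim W=1$. The rank condition is the nonvanishing of a polynomial, and the swap channel satisfies it.
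\end{proof}

We next consider classical devices, which may be randomized and reactive. Theorems \ref{thm:capacity}--\ref{thm:structure} apply to all of them. The formula is simplest for a \emph{nonredundant} device, i.e., one for which every invisible classical wrapper passes all inputs and outputs unchanged with probability one.

\begin{corollary}
\label{cor:classical}
For a nonredundant classical device,
\[
C(\D)=\max\big[H(F|G\tau)+H(G|F\tau)\big],
\]
where $F$ and $G$ are the inputs and outputs at Alice's and Bob's ports up to round $\tau$. The maximum is over joint adaptive input strategies and stopping rules.
\end{corollary}

\begin{proof}
Here $\ket{D_t}=\sum_{f,g}\sqrt{p(f,g)}\ket f\ket g\ket{f,g}$. The wrapper that records a party's inputs and outputs is invisible, and its Kraus operators project onto the values of that party's label. Place any invisible wrapper for Alice between two recording wrappers. The result is classical and invisible, so it preserves $f$. By \eqref{eq:commute}, it also preserves $g$. The Kraus operators of the original wrapper are therefore diagonal, and by \eqref{eq:pull} they depend only on $f$. Thus $\K_{A,t}$ consists of the functions of $f$, and likewise for Bob. The claim follows from \eqref{eq:explicit}, since a probe whose inputs and outputs are recorded acts as a classical adaptive strategy.
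\end{proof}

For instance, the device that gives both parties the XOR of their inputs has capacity zero. The one-bit cut-and-choose device has capacity one, which recovers its completeness \cite{dfls}. An ideal bit commitment \emph{from Bob to Alice} also has capacity one, so the bound of \cite{wthr} is attained to first order even when all resource commitments run in the opposite direction.

Finally, we return to the setting of \cite{chou}, where messages are classical and the reveal phase is a single message. Let $C^{\mathrm{EA}}_{\mathrm{com,int}}$ be the interactive capacity with unrestricted preshared entanglement defined there.

\begin{corollary}
\label{cor:channels}
For every channel $\mathcal N$ from Alice to Bob, $C^{\mathrm{EA}}_{\mathrm{com,int}}(\mathcal N)=\Delta(\mathcal N)$, and every smaller rate is achievable with a finite entanglement rate. In particular:
\begin{enumerate}[(i)]
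\item For a Pauli qudit channel whose error distribution $q$ has no vanishing Fourier coefficient, this capacity is $2H(q)$.
\item For the erasure channel with dimension $d\ge2$ and erasure probability $0<\epsilon<1$, it is $2\epsilon\log d+h_2(\epsilon)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{thm:capacity} and Remarks \ref{rem:ext} and \ref{rem:oneround}. Invisible wrappers are dilations of channels $\Gamma$ with $\mathcal N\Gamma=\mathcal N$ for Alice, and with $\Gamma\mathcal N=\mathcal N$ for Bob.

In (i), $\mathcal N$ is invertible as a linear map, so $\Gamma$ is the identity in both cases and $\Delta=2\max H(W)$. The diagonal of the state of $W$ is $q$, so $H(W)\le H(q)$. Equality holds for the maximally mixed input.

In (ii), $\mathcal N$ is injective, so Alice's wrappers are trivial. For Bob, $\Gamma$ fixes $(1-\epsilon)\ket\psi\bra\psi+\epsilon\ket e\bra e$ for every $\psi$, where $\ket e$ is the erasure symbol. Hence $\Gamma(\ket e\bra e)$ is supported on the span of $\psi$ and $e$ for every $\psi$, so it equals $\ket e\bra e$. It follows that $\Gamma$ also fixes every $\ket\psi\bra\psi$. Its Kraus operators are thus functions of the erasure flag, and measuring this flag is invisible. In \eqref{eq:explicit}, $F$ is then constant, $G$ is the flag, and $C$ is the erased qudit. The maximally mixed input gives $h_2(\epsilon)+2\epsilon\log d$.
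\end{proof}

\begin{remark}
The noninteractive capacity in (i) is $H(q)$ \cite{chou}. Interaction therefore doubles it, which answers the question left open there.

Part (ii) contradicts \cite[Th.~4]{chou} at large entanglement rates, where that theorem gives $2\epsilon\log d$. The proof in \cite[App.~D]{chou} treats the erasure pattern as classical in the joint state of Bob and the environment. This is justified if the honest Bob measures the pattern into his classical record. However, the definition of an interactive protocol also lets him keep the flags in his quantum register. The extractor can then use their coherence with the environment, as it does in our protocol.
\end{remark}

\section{Achievability of Theorem \ref{thm:capacity}}
\label{sec:ach}

Section \ref{sub:sat} constructs the wrappers used by the honest parties. Section \ref{sub:session} defines a subprotocol, called a session. Section \ref{sub:rigid} shows that an undetectable deviation in one session is harmless, and Section \ref{sub:many} extends this to arbitrary attacks on many sessions. Section \ref{sub:protocol} gives the commitment protocol.

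\subsection{Saturating wrappers}
\label{sub:sat}

We use the following known fact \cite{lindblad}.
\begin{itemize}
\item[(F)] If a channel $\Lambda$ has a full-rank invariant state $\sigma$, then the fixed points of $\Lambda^\dagger$ are exactly the operators that commute with its Kraus operators $\kappa_z$. This set is closed under adjoints.
\end{itemize}
Indeed, a Hermitian fixed point $X$ satisfies $\sum_z\Tr\big(\sigma[X,\kappa_z]^\dagger[X,\kappa_z]\big)=\Tr\big(\sigma(\Lambda^\dagger(X^2)-X^2)\big)=0$.

\begin{lemma}
\label{lem:sat}
For $P\in\{A,B\}$, there is an invisible wrapper $\Theta_P^\star$ whose channels are the maps $\Pi_{P,t}$ of \eqref{eq:pi}. These maps are idempotent. Let $Q$ project onto the support of $\Pi_{P,t}(I)$, and write $\widetilde X\triangleq Q\,\Pi_{P,t}^\dagger(X)\,Q$. Then, for all $\kappa\in\K_{P,t}$ and all operators $X$ on $W_t$,
\begin{equation}
\kappa Q=Q\kappa Q,\qquad \widetilde X\kappa Q=\kappa\widetilde X .
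\label{eq:sat}
\end{equation}
\end{lemma}

\begin{proof}
Drop the indices $P$ and $t$. Nest $j$ copies of the wrapper used in \eqref{eq:pi}. The result is invisible and, by \eqref{eq:pull}, has channel $\Lambda^j$. A uniform mixture over $j\le J$ has channel $J^{-1}\sum_{j\le J}\Lambda^j$. By compactness, a subsequence of these mixtures converges to a strategy, and we let $\Theta_P^\star$ be a purification of it. Invisibility is a closed condition. Moreover, the channel of a wrapper is determined by its action on $\ket{D_t}\bra{D_t}$, which is linear in the Choi state of the wrapper. Hence $\Theta_P^\star$ is invisible and has channel $\Pi$ at every time. As for any such average, $\Lambda\Pi=\Pi\Lambda=\Pi^2=\Pi$.

Let $\kappa_z$ be the Kraus operators of $\Lambda$, and set $\sigma=\Pi(I)$. Since $\kappa_z\sigma\kappa_z^\dagger\preceq\Lambda(\sigma)=\sigma$, we have $\kappa_zQ=Q\kappa_zQ$. The operators $\kappa_zQ$ thus define a channel on the range of $Q$ that has a full-rank invariant state. Its adjoint maps $\widetilde X$ to $Q\Lambda^\dagger\Pi^\dagger(X)Q=\widetilde X$. By (F), $\widetilde X$ commutes with every $\kappa_zQ$. This proves \eqref{eq:sat}, because the $\kappa_z$ span $\K$.
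\end{proof}

For the rest of this section, fix a probe that maximizes $\Xi(\cdot\,;\Theta_A^\star,\Theta_B^\star)$, and denote the maximum by $\Delta^\star$. We show that every $0<R<\Delta^\star$ is achievable. This suffices for part (i) of Theorem \ref{thm:capacity}, since $\Delta^\star\ge\Delta(\D)$.

\subsection{A session between honest parties}
\label{sub:session}

\begin{lemma}[Conditional quantum one-time pad \cite{sww}]
\label{lem:pad}
Let $\omega^{OWY}$ be a state, $0<R<I(O;W|Y)$, and $\eta>0$. For all large $m$, there are $M\ge2^{mR}$ channels $\mathcal E_j:O^m\to O'$ with the following properties. When $\mathcal E_j$ is applied to $\omega^{\otimes m}$, a fixed measurement on $O'W^mY^m$ returns $j$ with probability at least $1-\eta$. Moreover, the marginal on $O'Y^m$ is within trace distance $\eta/2$ of a state independent of $j$.
\end{lemma}

Fix $0<\eta<1/10$. We apply the lemma to the state in \eqref{eq:xi}, with $Y=Z_B\tau$ and with a copy of $\tau$ included in $O$. A \emph{session} uses $m$ copies of $\D$ as follows.

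\begin{enumerate}[S1.]
\item For each copy in turn, Alice runs the probe and announces its stopping decisions. Each party $P$ runs $\Theta^\star_P$ at its own port. Systems travel between the probe and Bob's wrapper over the noiseless channel.

Every call is \emph{echoed}. Just before feeding an input to the device, a party sends it to the other party, who sends it back. Just after receiving an output from the device, a party sends it to the other party, who sends it back.
\item Alice draws a uniform key $K\in\mathbb Z_M$, applies $\mathcal E_K$ to $O^m$, and sends $O'$ to Bob.
\item Alice sends a flag $a\in\{0,1\}$ and then $K$. Bob answers with a flag $b\in\{0,1\}$.
\item If $a=1$ or $b=1$, then all remaining rounds of the $m$ copies are called, with echoes, on fixed inputs.
\end{enumerate}
The \emph{plain} strategy of a party follows this description and uses the flag $0$.

The echo splits a plain strategy into two parts that exchange no system directly. The \emph{relay} takes an input returned by the other party, feeds it to the device, and sends the output to the other party. The \emph{engine} does everything else and has no access to the device.

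When we examine a strategy of Alice, the \emph{checkpoint} is the moment just after she sends $K$. When we examine a strategy of Bob, it is the end of S2. At either checkpoint, the devices hold $W^m=\bigotimes_iW_{\tau_i}$. If both parties are plain, then the following two measurements exist.

\emph{Decoder.} By Lemma \ref{lem:pad}, a measurement on $O'Z_B^mW^m$, selected by $\tau^m$, returns $K$ with probability at least $1-\eta$.

\emph{Predictor.} Purify Alice, so that she holds $K$ in uniform superposition together with a second copy of it. Let $\widehat K$ be the result of measuring $K$ in the Fourier basis at the end of S2. A measurement on Alice's other registers and $W^m$ returns $\widehat K$ with probability at least $1-\eta$. To see this, note that Bob's entire purified memory is $O'Z_B^m\tau^m$. By Lemma \ref{lem:pad}, its joint state with $K$ has fidelity at least $1-\eta/2$ with a product state in which $K$ is maximally mixed. By Uhlmann's theorem, an isometry on the remaining systems produces a register that is maximally entangled with $K$, with fidelity at least $1-\eta/2$. Measuring this register in the conjugate Fourier basis succeeds with probability at least $(1-\eta/2)^2$.

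\subsection{Rigidity of one session}
\label{sub:rigid}

The \emph{auditor} strategy of a party uses the flag $1$ and chooses its other classical messages uniformly at random. It sends half of a fresh maximally entangled state on every outgoing quantum wire, including its own ports, and stores everything it receives. At the end, it records the transcript and applies an informationally complete measurement to its quantum registers.

For a strategy $\Sigma$ of party $P$, let $\mu_\Sigma$ be the outcome distribution of the other party's auditor. Let $\mu_P$ be this distribution for the plain strategy. Write $\Pi_P=\bigotimes_i\Pi_{P,\tau_i}$.

\begin{lemma}
\label{lem:rigid}
Let $\Sigma$ be a strategy of $P$ in one session with $\mu_\Sigma=\mu_P$. Suppose that the other party is plain and purified. Let $\omega'$ and $\omega$ be the joint states of that party's memory and $W^m$ at the checkpoint, when $P$ plays $\Sigma$ and the plain strategy, respectively. Then
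\[
\Pi_P(\omega')=\omega .
\]
\end{lemma}

\begin{proof}
We write the proof for $P=A$. It applies to $P=B$ with the parties exchanged. Purify both strategies of Alice. Fix a value $c$ of the transcript at the checkpoint, and let $t_1,\ldots,t_m$ be the stopping times that it contains.

\emph{Step 1: The two strategies differ by an isometry.}
Let $\ket{\Psi_c}$ and $\ket{\Psi'_c}$ be the unnormalized vectors at the checkpoint when the plain strategy and $\Sigma$, respectively, play against the auditor. Since the relay is disconnected from the engine,
\begin{equation}
\ket{\Psi_c}=\ket{D_{t_1}}\otimes\cdots\otimes\ket{D_{t_m}}\otimes\ket{e_c},
\label{eq:factor}
\end{equation}
where $\ket{e_c}$ is shared by the auditor and the engine. Let $E$ be the support of its marginal on the engine's memory, and let $E'$ be the memory of $\Sigma$.

The auditor leaves its stored registers untouched until its informationally complete measurement. Therefore, $\mu_\Sigma=\mu_A$ implies that $\ket{\Psi_c}$ and $\ket{\Psi'_c}$ have the same marginal on these registers. If $\ket{e_c}=0$, then both vectors vanish, and by (L) the transcript $c$ occurs against no partner. Otherwise,
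\begin{equation}
\ket{\Psi'_c}=U_c\ket{\Psi_c}\quad\text{for an isometry}\quad U_c:W^m\otimes E\to W^m\otimes E'.
\label{eq:uc}
\end{equation}

\emph{Step 2: The isometry comes from invisible wrappers.}
We claim that
\begin{equation}
U_c\in\K_{A,t_1}\otimes\cdots\otimes\K_{A,t_m}\otimes\mathcal L(E,E').
\label{eq:tensor}
\end{equation}
Fix $i$ with $t_i\ge1$, since the factors with $t_i=0$ are trivial. We construct a wrapper for copy $i$. It internally runs $\Sigma$, the other $m-1$ copies, and the auditor without its final measurement, all purified, with three changes:
\begin{itemize}
\item When the auditor should return an echoed input of copy $i$, the wrapper supplies the input of its own user.
\item When $\Sigma$ sends an output of copy $i$ to be echoed, the wrapper hands it to its user.
\item Bob's port of copy $i$ is left to its external user.
\end{itemize}
This is well defined, because no action of the auditor depends on a quantum system that it has received. The auditor's flag is $1$, so all $r$ rounds of copy $i$ are called. The Choi state of the wrapped device is a marginal of the auditor's final state. It is therefore the same as for the plain strategy, for which it is the Choi state of $\D$. Hence the wrapper is invisible.

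After returning an output, let the wrapper continue its simulation until it needs the next input, reaches the checkpoint, or finishes, whichever comes first. Its memory after round $t_i$ then has a branch labeled by $c$, and the Choi vector in this branch is $\ket{\Psi'_c}$. Write \eqref{eq:factor} as $\ket{D_{t_i}}\otimes\ket\xi$. By \eqref{eq:uc} and the full rank of $\ket{D_{t_i}}$ on $W_{t_i}$, this branch of the wrapper's isometry is
\[
\ket w\mapsto U_c(\ket w\otimes\ket\xi).
\]
The marginal of $\ket\xi$ on $\big(\bigotimes_{j\ne i}W_{t_j}\big)\otimes E$ has full rank. Contracting $\ket\xi$ with vectors on the auditor's registers therefore yields every vector $\ket v$ of this space. It follows that, for all $\ket v$ and all $\ket{v'}\in\big(\bigotimes_{j\ne i}W_{t_j}\big)\otimes E'$, the operator $\bra{v'}U_c\ket v$ on $W_{t_i}$ lies in $\K_{A,t_i}$. Thus $U_c$ lies in the tensor product of $\K_{A,t_i}$ with the full operator spaces on the other factors. The intersection of these subspaces over $i$ is the space in \eqref{eq:tensor}.

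\emph{Step 3: Saturation cancels the isometry.}
By (L), the relation \eqref{eq:uc} also holds against the plain Bob. Let $Q$ be the tensor product of the projectors of Lemma \ref{lem:sat}. By \eqref{eq:sat} and \eqref{eq:tensor},
\begin{equation}
(Q\otimes I)\,U_c^\dagger\big(\Pi_A^\dagger(X)\otimes I\big)U_c\,(Q\otimes I)=Q\,\Pi_A^\dagger(X)\,Q\otimes I
\label{eq:cancel}
\end{equation}
for product operators $X$ on $W^m$, and by linearity for all $X$. The plain Alice runs $\Theta_A^\star$, and its memory is traced out in $\omega$. Hence $\omega$ lies in the range of $\Pi_A$. It follows that $\Pi_A(\omega)=\omega$ and that $\omega$ is supported on the range of $Q$. Equation \eqref{eq:cancel}, for every $c$, now gives $\Pi_A(\omega')=\Pi_A(\omega)=\omega$.
\end{proof}

We now define when a session played against a plain party is \emph{bad}.
\begin{itemize}
\item If Alice is examined, the session is bad if $a=1$, or if $a=0$ and the decoder, preceded by $\Pi_A$, does not return the key that she sends.
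\item If Bob is examined, the session is bad if the predictor, preceded by $\Pi_B$, does not return $\widehat K$.
\end{itemize}
Let $e_\Sigma$ be the probability of a bad session. By Lemma \ref{lem:rigid}, $\mu_\Sigma=\mu_P$ implies $e_\Sigma\le\eta$. Both $\mu_\Sigma$ and $e_\Sigma$ are continuous on the compact set of strategies. Hence there is $\zeta\in(0,1)$ such that, for both parties,
\begin{equation}
\|\mu_\Sigma-\mu_P\|_1\le\zeta\quad\Longrightarrow\quad e_\Sigma\le2\eta .
\label{eq:robust}
\end{equation}

\subsection{Attacks on many sessions}
\label{sub:many}

\begin{lemma}
\label{lem:types}
Consider a verifier strategy that ends with an outcome in a finite set $\mathcal O$. Let $\mathcal P$ be the set of outcome distributions that a prover can induce. Suppose that one prover interacts with $N$ independent copies of the verifier, interleaving them adaptively. Then the empirical distribution of the outcomes is within $\ell_1$ distance $\vartheta$ of $\mathcal P$, except with probability at most $(N+1)^{|\mathcal O|}e^{-N\vartheta^2/2}$.
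\end{lemma}

\begin{proof}
The lemma is a consequence of the duality theorem of \cite{gw}. See Appendix \ref{app:types}.
\end{proof}

Set $\delta=\min\{\zeta/8,\eta/4\}$. In each of $N$ sessions, an honest party independently plays the auditor with probability $\delta$ and the plain strategy otherwise. Let $\nu(o)$ be the number of its audits with outcome $o$, divided by $\delta N$. Its audits of party $P$ \emph{pass} if $\|\nu-\mu_P\|_1\le\zeta/2$. In that case, at most $3\delta N/2\le\eta N$ sessions were audited.

\begin{lemma}
\label{lem:audit}
There is an exponentially decreasing sequence $\varepsilon_N$ such that, for every strategy of $P$ in the $N$ sessions,
\[
\Prb[\text{the audits of $P$ pass and more than $3\eta N$ sessions are audited or bad}]\le\varepsilon_N .
\]
\end{lemma}

\begin{proof}
Regard the honest party and the devices of one session as a verifier. Its outcome is the audit outcome if it audits, and ``bad'' or ``good'' otherwise. When Bob is examined, an unaudited session ends after the flag $a=0$. A single-session strategy $\Sigma$ gives weight $\delta\mu_\Sigma(o)$ to the audit outcome $o$, and weight $(1-\delta)e_\Sigma$ to ``bad''.

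Apply Lemma \ref{lem:types} with $\vartheta=\delta\zeta/2$. Outside an event of exponentially small probability, the empirical distribution is within $\vartheta$ of the distribution induced by some $\Sigma$. If the audits pass, then $\|\mu_\Sigma-\mu_P\|_1\le\vartheta/\delta+\zeta/2=\zeta$. By \eqref{eq:robust}, the fraction of audited or bad sessions is then at most $3\delta/2+2\eta+\vartheta\le3\eta$.
\end{proof}

\subsection{Protocol and achievable rates}
\label{sub:protocol}

A Hamming ball of radius $xN$ in $\mathbb Z_M^N$ has at most $2^NM^{xN}$ elements. Greedy coloring therefore gives a map $\chi$ on $\mathbb Z_M^N$, with at most $2^NM^{6\eta N}$ values, that separates distinct words at distance at most $6\eta N$. Set
\begin{equation}
k=\big\lfloor N\big((1-10\eta)\log M-3\big)\big\rfloor .
\label{eq:k}
\end{equation}

\emph{Commit phase.} The parties run S1 and S2 in $N$ sessions, choosing their audits as above. Alice sends all her flags, and the sessions with $a=1$ are run to the end. Alice aborts unless her audits pass. Otherwise, let $K^N$ be her string of keys, with $K_i=0$ in the sessions with $a=1$. She chooses a two-universal hash function $h:\mathbb Z_M^N\to\{0,1\}^k$ and sends
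\[
\chi(K^N),\qquad h,\qquad S\oplus h(K^N).
\]

\emph{Reveal phase.} The other sessions are run to the end. Bob forms $K^N$ from the keys he receives, with the same convention. He accepts if his audits pass and $K^N$ has the announced color. He then removes the mask $h(K^N)$ to obtain $\widehat S$.

\emph{Correctness.} When both parties are honest, the sessions are independent. Each audit meets a plain partner with probability $1-\delta$, so its outcome distribution is within $2\delta\le\zeta/4$ of $\mu_P$. By Hoeffding's inequality, both sets of audits pass except with exponentially small probability.

\emph{Extractability.} In each session with $a=0$ that Bob did not audit, the extractor applies $\Pi_A$ and the decoder. The reveal phase does not use these registers. Let $\widetilde K^N$ be the result, with zeros in the other positions. At most one word within distance $3\eta N$ of $\widetilde K^N$ has the announced color. The extractor unmasks the message with this word to obtain $\widetilde S$, and outputs a fixed string if there is no such word.

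If Bob accepts, then by Lemma \ref{lem:audit} his string $K^N$ is this word, except on an event of probability at most $\varepsilon_N$. The protocol is thus $\varepsilon_N$-extractable.

\emph{Hiding.} We may assume that Bob does not abort, since he can instead continue with dummy messages. Purify Alice in the set $\mathcal I$ of her plain sessions, and consider the moment just before her last message. Let $V$ be Bob's system. Condition on the value $x$ of $\mathcal I$ and of her audit outcomes. If the audits fail, nothing that depends on $S$ is sent.

Suppose that they pass, and let $\lambda_x$ be the conditional probability that more than $3\eta N$ sessions in $\mathcal I$ are bad. By Lemma \ref{lem:audit}, the sum of $\Prb[x]\lambda_x$ over passing $x$ is at most $\varepsilon_N$. Except with probability $\lambda_x$, the string $\widehat K_{\mathcal I}$ lies in a ball of radius $3\eta N$ around the string $L$ of predictor outputs. For $\lambda_x<1$, this gives
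\[
H_{\max}^{\sqrt{\lambda_x}}(\widehat K_{\mathcal I}|L)\le N+3\eta N\log M .
\]
The predictors act on systems disjoint from $K_{\mathcal I}$ and $V$. The uncertainty relation \cite{tr} for the computational and Fourier bases states that
\[
H_{\min}^{\varepsilon}(K_{\mathcal I}|V)+H_{\max}^{\varepsilon}(\widehat K_{\mathcal I}|L)\ge|\mathcal I|\log M .
\]
We have $|\mathcal I|\ge(1-\eta)N$, and revealing the color lowers the smooth min-entropy by at most $N+6\eta N\log M$. Hence
\[
H_{\min}^{\sqrt{\lambda_x}}\big(K^N\big|V\chi(K^N)\big)\ge N(1-10\eta)\log M-2N\ge k+N .
\]
By the leftover hash lemma \cite{tomamichel}, a $k$-bit hash is within trace distance $2\varepsilon+2^{(k-H_{\min}^\varepsilon)/2}$ of a uniform string independent of the side information and of $h$. Here this distance is at most $2\sqrt{\lambda_x}+2^{-N/2}$, a bound that is trivially true when $\lambda_x=1$. Averaging over $x$ with Jensen's inequality gives $\beta\le4\sqrt{\varepsilon_N}+2^{1-N/2}$.

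\emph{Rate.} The protocol uses $n=mN$ copies and a fixed amount of quantum communication per session. By \eqref{eq:k}, its asymptotic rate is at least $(1-10\eta)R-3/m$. Since $R<\Delta^\star$, a small $\eta$, and a large $m$ can be chosen freely before $N\to\infty$, every positive rate below $\Delta^\star$ is achievable.

\begin{remark}
\label{rem:oneround}
If $r=1$, there is an optimal probe that never stops at $\tau=0$. The stopping announcements, the flag $b$, and S4 can then be omitted, and Bob can make his audit measurements during the commit phase. The reveal phase becomes one classical message, which Bob checks against a classical record. The quantum messages can be teleported, using entanglement linear in $n$. This preserves security, because an adversary against the original protocol can simulate the shared pairs and the honest party's teleportation steps. The result is a protocol in the model of \cite{chou}.
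\end{remark}

\section{Converse of Theorem \ref{thm:capacity}}
\label{sec:conv}

Fix an $(n,k,\alpha,\beta,\gamma)$ protocol and invisible wrappers $\Theta_A,\Theta_B$. Let both parties run their honest strategies in purified form, with their wrapper placed around every copy. By invisibility, this changes neither the other party's view nor any acceptance probability. At the end of the commit phase, let $T$ be the transcript, $V$ all of Bob's registers including $T$ and $Z_B^n$, and $W^n$ the systems held by the devices. Let $\omega_s$ be the state of $VW^n$ when $S=s$, and take $S$ uniform.

We first bound the information held by the devices.

\begin{lemma}
\label{lem:info}
$I(S;W^n|V)\le n\max_{\rho\in\mathcal R}\Xi(\rho;\Theta_A,\Theta_B)$.
\end{lemma}

\begin{proof}
Let $\tau_i$ be the number of executed rounds of copy $i$, which is a function of $T$. Write $W_{(i)}$ for the system held by that copy. We have
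\begin{align*}
I(S;W^n|V)&=H(W^n|V)-H(W^n|VS)\\
&\overset{(a)}\le H(W^n|V)+H(W^n|Z_A^nT)\\
&\overset{(b)}\le\sum_{i=1}^n\big[H(W_{(i)}|Z_{B,i}\tau_i)+H(W_{(i)}|Z_{A,i}\tau_i)\big],
\end{align*}
where $(a)$ is weak monotonicity, applied for each value of $T$, and $(b)$ follows from strong subadditivity. Everything outside the wrapped copy $i$, once purified, acts on that copy as a probe: after each round, it either calls the copy again or ends the commit phase. The $i$th term therefore equals $\Xi(\rho;\Theta_A,\Theta_B)$ for some $\rho\in\mathcal R$.
\end{proof}

For $u\ne0$ and $j\in\{0,1\}$, let $\omega_{u,j}$ be the average of $\omega_s$ over the strings with $u\cdot s=j$. The next lemma is the Mayers--Lo--Chau attack.

\begin{lemma}
\label{lem:mlc}
For every $u\neq0$, $\frac12\|\omega_{u,0}-\omega_{u,1}\|_1\ge1-\phi$.
\end{lemma}

\begin{proof}
Let $\ket{\Psi_j}$ be the global vector when Alice commits to the uniform superposition of the strings with $u\cdot s=j$ and keeps the register $S$. Its marginal on $VW^n$ is $\omega_{u,j}$. By Uhlmann's theorem, applied for each value of $T$, Alice has a unitary $U$ controlled by $T$ such that $\bra{\Psi_1}U\ket{\Psi_0}$ is the fidelity of $\omega_{u,0}$ and $\omega_{u,1}$.

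Let Alice prepare $\ket{\Psi_0}$. An honest reveal gives $p_0\ge1-\alpha$. Let $p_1$ correspond to applying $U$ and then revealing honestly. Binding gives $p_1\le\alpha+\gamma$. If $\Omega$ is the effect that an honest reveal leads Bob to accept a string of parity one, then
\[
\bra{\Psi_1}U\ket{\Psi_0}\le\|\Omega^{1/2}U\ket{\Psi_0}\|+\|(I-\Omega)^{1/2}\ket{\Psi_1}\|\le\sqrt{p_1}+\sqrt\alpha\le\phi .
\]
The trace distance is at least one minus the fidelity.
\end{proof}

We now recover $S$ from its parities, as in the quantum Goldreich--Levin theorem \cite{ac}. We may assume $\phi\le1/2$, since \eqref{eq:finite} is trivial otherwise. Set $R_0=I$. For $u\ne0$, let $R_u$ be a Hermitian unitary that attains the trace norm of $\omega_{u,0}-\omega_{u,1}$. By Lemma \ref{lem:mlc},
\[
2^{-k}\sum_s(-1)^{u\cdot s}\Tr(R_u\omega_s)\ge1-\phi\qquad\text{for all }u .
\]
Define $L_s=2^{-k}\sum_u(-1)^{u\cdot s}R_u$. Then $\sum_sL_s^2=2^{-k}\sum_uR_u^2=I$, so $\{L_s^2\}$ is a measurement. By the Cauchy--Schwarz inequality, its success probability satisfies
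\[
2^{-k}\sum_s\Tr(L_s^2\omega_s)\ge\Big(2^{-k}\sum_s\Tr(L_s\omega_s)\Big)^2\ge(1-\phi)^2\ge1-2\phi .
\]
Fano's inequality gives $H(S|VW^n)\le2\phi k+1$. Hiding applies to the purified and wrapped Bob, so continuity of conditional entropy \cite[Th.~11.10.3]{wilde} gives $I(S;V)\le\beta k+2$. Therefore,
\[
k=I(S;V)+I(S;W^n|V)+H(S|VW^n)\le(\beta+2\phi)k+3+I(S;W^n|V).
\]
Applying Lemma \ref{lem:info} and taking the infimum over wrappers proves \eqref{eq:finite}.

Together with Section \ref{sec:ach}, this gives $C(\D)\le\Delta(\D)\le\Delta^\star\le C(\D)$. In particular, the wrappers $\Theta_A^\star,\Theta_B^\star$ attain the infimum in \eqref{eq:delta}.

\section{Proof of Theorem \ref{thm:dichotomy}}
\label{sec:dich}

\subsection{Impossibility}

Suppose that $\Delta(\D)=0$, and use $\Theta_A^\star,\Theta_B^\star$ in Section \ref{sec:conv}. Lemma \ref{lem:info} gives $I(S;W^n|V)=0$. By the equality condition for strong subadditivity \cite{hjpw}, there is a channel from $V$ to $VW^n$ that maps $\omega_s^V$ to $\omega_s$ for every $s$. Hiding then gives $\frac12\|\omega_{u,0}-\omega_{u,1}\|_1\le\beta$, and Lemma \ref{lem:mlc} gives $\beta+\phi\ge1$.

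The proof of Lemma \ref{lem:info} does not require the copies to be identical. Hence no combination of devices with $\Delta=0$ allows commitment.

\subsection{Completeness}

Suppose that $\Delta(\D)>0$. By the symmetry of $\Delta$, it suffices to treat commitment from Alice to Bob. Use the protocol of Section \ref{sub:protocol} with a one-bit hash. Its errors vanish as $N\to\infty$. Correctness covers the case of two honest parties, and we give a simulator for each of the other cases.

If Alice is corrupted, the simulator runs Bob and the devices. At the end of the commit phase, it applies the extractor and submits $\widetilde S$ to the ideal commitment. It opens this commitment if the simulated Bob accepts. The extraction commutes with the reveal phase, so the real and ideal executions differ by at most $\varepsilon_N$.

If Bob is corrupted, the simulator runs the devices and a purified Alice with input $0$. When the ideal commitment opens to $1$, the simulator must change its state without knowing Bob's strategy. We use the minimax argument of \cite{dksw,cdpsw}. Let $\ket{\Psi_s(\Sigma)}$ be the vector after a commitment to $s$ against a purified strategy $\Sigma$, which includes the environment. For a contraction $X$ on Alice's memory and $W^n$, controlled by the transcript, set
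\[
v(X,\Sigma)=\operatorname{Re}\bra{\Psi_1(\Sigma)}X\ket{\Psi_0(\Sigma)}.
\]
This function is linear in $X$ and in the Choi state of $\Sigma$, and both range over compact convex sets. Hiding and Uhlmann's theorem give $\max_Xv(X,\Sigma)\ge1-\beta$ for every $\Sigma$. By the minimax theorem, a single $X$ satisfies $v(X,\Sigma)\ge1-\beta$ for all $\Sigma$.

On learning that the bit is $1$, the simulator applies a channel that has $X$ as a Kraus operator. The resulting state has fidelity at least $1-\beta$ with $\ket{\Psi_1(\Sigma)}$. The simulator then reveals honestly. The real and ideal executions differ by at most $\sqrt{2\beta}$.

\section{Concluding Remarks}
\label{sec:concl}

For finite synchronous devices with inaccessible memory, and with free quantum communication, the quantity $\Delta$ both decides whether commitment is possible and gives its optimal rate. The rate is the same in the two directions, and it is the same for operational and extractable binding.

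Three limitations remain. First, the constant $\zeta$ in \eqref{eq:robust} comes from compactness, so the proof gives no explicit blocklength and no efficient protocol. Second, we have not optimized the quantum communication, and the capacity of a general device under an entanglement constraint is not determined here. Third, the device must be known exactly and must offer the same ports to honest and dishonest parties. If a dishonest party has a stronger interface, as in unfair noisy channels, then undetectable attacks can no longer be nested, and Lemma \ref{lem:sat} does not apply.

\appendices

\section{Proof of Theorem \ref{thm:structure}}
\label{app:structure}

Fix $t$ and drop it from the notation. By \eqref{eq:commute}, the channels of Alice's wrappers commute with those of Bob's. Hence $\Pi_A\Pi_B(I)$ is invariant under both $\Lambda_A$ and $\Lambda_B$. As in Lemma \ref{lem:sat}, its support $W^\star$ is invariant under $\K_A$ and $\K_B$, and both restricted channels have a full-rank invariant state.

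Let $\mathcal M_A$ and $\mathcal M_B$ be the unital $*$-algebras generated by the restrictions of $\K_A$ and $\K_B$ to $W^\star$. By (F), the operators on $W^\star$ that commute with $\K_A$ form a set closed under adjoints, which is therefore the commutant $\mathcal M_A'$. By \eqref{eq:commute}, $\mathcal M_B\subseteq\mathcal M_A'$. The structure theorem for commuting finite-dimensional $*$-algebras gives \eqref{eq:blocks}.

On $W^\star$, the adjoint of $\Pi_A$ is a unital completely positive projection onto $\mathcal M'_A$, i.e., a conditional expectation. Thus $\Pi_A$ measures $f$ and replaces $W_f^A$ by a fixed state $\pi^A_f$. Similarly, $\Pi_B$ measures $g$ and replaces $W_g^B$ by a fixed state $\pi^B_g$. Every state in the range of $\Pi_A\Pi_B$ therefore has the form
\begin{equation}
\bigoplus_{f,g}p(f,g)\,\pi_f^A\otimes\pi_g^B\otimes\omega_{fg}.
\label{eq:form}
\end{equation}

It suffices to maximize $\Xi(\cdot\,;\Theta_A^\star,\Theta_B^\star)$ over tuples of such states. Indeed, if $\rho\in\mathcal R$, then $\Pi_A\Pi_B(\rho)\in\mathcal R$, because a probe can run the two wrappers itself. Moreover, since $\Pi_P^2=\Pi_P$, applying each wrapper twice leaves $\Xi$ unchanged. Removing the memories of the first applications from the conditioning can only increase both conditional entropies. Hence $\Xi(\rho)\le\Xi(\Pi_A\Pi_B(\rho))$.

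On a state of the form \eqref{eq:form}, we may take $Z_A$ to consist of a copy of $f$, the old system $W_f^A$, and a purification of the new one. Let $h_A=\E[H(\pi^A_F)]$ and $h_B=\E[H(\pi_G^B)]$. Then
\[
H(WZ_A)=H(FG)+h_A+h_B+H(C|FG),\qquad H(Z_A)=H(F)+2h_A,
\]
so that
\[
H(W|Z_A)=H(G|F)+H(C|FG)+h_B-h_A .
\]
Adding the corresponding expression for $H(W|Z_B)$ and averaging over $\tau$ proves \eqref{eq:explicit}.

Finally, the probe that feeds maximally entangled inputs and stops at time $t$ gives a full-rank state $\rho_t$. Its image under $\Pi_A\Pi_B$ has full support on $W^\star$. For this state, the three nonnegative terms of \eqref{eq:explicit} vanish only if the stated condition holds at time $t$. Conversely, if the condition holds at every time, then these terms vanish for every probe.

\section{Proof of Lemma \ref{lem:types}}
\label{app:types}

Let $\{Q_o\}_{o\in\mathcal O}$ be the Choi operators of the verifier's outcomes. We use \cite[Th.~9]{gw}: the largest probability with which a prover can force an outcome with Choi operator $Q$ is the least $p$ such that $Q\preceq pQ'$, for the Choi operator $Q'$ of some strategy with the verifier's format.

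The set $\mathcal P$ is compact and convex. Let $\widehat P$ be a type at distance more than $\vartheta$ from $\mathcal P$. By separation, there is $g:\mathcal O\to[-1,1]$ such that
\[
\E_{\widehat P}[g]>g_0+\vartheta,\qquad g_0\triangleq\max_{P\in\mathcal P}\E_P[g].
\]
Set $w(o)=e^{\vartheta(g(o)-g_0)}$. Hoeffding's lemma gives $\E_P[w]\le e^{\vartheta^2/2}$ for every $P\in\mathcal P$. Apply the cited theorem to the verifier that accepts the outcome $o$ with probability proportional to $w(o)$. We obtain a strategy $Q'$ with
\[
0\preceq\sum_ow(o)Q_o\preceq e^{\vartheta^2/2}Q',
\qquad\text{and hence}\qquad
\Big(\sum_ow(o)Q_o\Big)^{\otimes N}\preceq e^{N\vartheta^2/2}\,Q'^{\otimes N}.
\]

Extend the prover so that it finishes all $N$ interactions whatever messages it receives. Summing over its possible orders of interaction, it defines a positive linear functional on the joint Choi operators of the verifiers. This functional equals one on $Q'^{\otimes N}$, because $Q'$ is a strategy. The outcomes $O_1,\ldots,O_N$ therefore satisfy
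\[
\E\Big[\prod_{i=1}^Nw(O_i)\Big]\le e^{N\vartheta^2/2}.
\]
If their type is $\widehat P$, then the product exceeds $e^{N\vartheta^2}$. By Markov's inequality, this has probability at most $e^{-N\vartheta^2/2}$. A union bound over the at most $(N+1)^{|\mathcal O|}$ types completes the proof.

\end{document}
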